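# Bicriteria Submodular Maximization over Down-Closed Constraints: Ratio 1/2 from Any Monotone Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman and Kuhnle obtained the ratio $1/2-\varepsilon$ for maximizing a non-negative submodular function under a knapsack, matroid or solvable down-closed convex constraint, while violating the constraint by a factor of $O(1/\varepsilon)$. We show that, for every down-closed family of feasible sets, the violation needed for the ratio $1/2$ is within a universal constant factor of the violation needed for monotone functions. Specifically, a randomized black-box reduction turns any $(\alpha,\beta)$-bicriteria algorithm for monotone functions, with $\beta\ge1$, into a $(1/2,\,250\beta/\alpha)$-bicriteria algorithm for all non-negative submodular functions. The ratio $1/2$ is optimal in the value oracle model. With a violation of $O(\beta/(\alpha\varepsilon^2))$, the same method reduces the problem to unconstrained maximization, losing only an $\varepsilon$ fraction of the value.

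These results measure violation by scaling the convex hull of the feasible sets. If the output must instead be a union of few feasible sets, then, given a monotone $\alpha$-approximation, $O(\alpha^{-1}\log\varepsilon^{-1})$ sets suffice for the ratio $1/2-\varepsilon$. An oracle lower bound shows that this is tight for some constraints when $\alpha\le 1/2$. For symmetric functions, we find the exact worst-case ratio for every number of sets.

**keywords:** submodular function, bicriteria optimization, down-closed constraint, black-box reduction, non-monotone function

## 1 Introduction

Submodular functions model diminishing returns, and they appear as objectives in problems of coverage, summarization, routing and graph partitioning. Let $\mathcal N$ be a ground set of $n$ elements. A function $f\colon 2^{\mathcal N}\to\mathbb R$ is *submodular* if
$$f(S)+f(T)\ge f(S\cup T)+f(S\cap T)\qquad\text{for all } S,T\subseteq\mathcal N .$$
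It is *monotone* if adding elements never lowers its value, and *symmetric* if every set has the same value as its complement. All objectives in this paper are non-negative and are accessed through a value oracle.

A constraint is a non-empty family $\mathcal I\subseteq 2^{\mathcal N}$ of feasible sets. It is *down-closed* if subsets of feasible sets are feasible. Let $\mathrm{OPT}$ be a feasible set of maximum value, and let $\mathcal P$ be the convex hull of the characteristic vectors of the feasible sets. We use the definition of Feldman and Kuhnle [9]. For a down-closed constraint, an *$(\alpha,\beta)$-bicriteria approximation algorithm* outputs a set $S$ such that
$$\mathbb E[f(S)]\ge\alpha\cdot f(\mathrm{OPT})\qquad\text{and, always,}\qquad \mathbf 1_S\in\beta\mathcal P .$$
We call $\alpha$ the approximation ratio and $\beta$ the infeasibility ratio.

For non-monotone functions, the natural target is the ratio $1/2$. Exceeding it by a constant takes exponentially many queries even without a constraint [7]. Reaching it requires some violation, because feasible solutions cannot beat $8/17$ even under a cardinality constraint [10].

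Crawford [6] gave a $(1/2-\varepsilon,O(\varepsilon^{-2}))$-bicriteria algorithm for knapsack constraints. Feldman and Kuhnle [9] improved the infeasibility ratio to $O(\varepsilon^{-1})$, and extended the result to matroids and, with fractional output, to solvable down-closed convex sets. Liu and Zhang [19] matched this guarantee for a knapsack with linearly many queries, and Chen, Chen and Crawford [5] studied related covering problems with partition and fairness constraints. This line of work raises three questions.

- *Which constraints allow the ratio $1/2$?* The above algorithms rely on a greedy rule or a convex relaxation. A general family of sets, such as the vertex sets of short walks in a directed graph, need not offer either.
- *How much violation does a given constraint need?* The above bounds diverge as the approximation ratio approaches $1/2$.
- *Where does the difficulty come from?* The problem contains both constrained monotone maximization and unconstrained non-monotone maximization. One motivation in [9] was to understand the source of its hardness. It is natural to ask whether algorithms for these two special cases already suffice.

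There is a known framework for adapting monotone algorithms to non-monotone objectives, due to Gupta et al. [17] (see also [8]). It needs an algorithm whose output $S$ obeys a bound such as $f(S)\ge\alpha\cdot f(S\cup \mathrm{OPT})$ when run on a *non-monotone* function. This property has to be proved for each algorithm separately, and sometimes the framework itself has to be modified [11]. We assume no such property.

### 1.1 Our Results

We answer the three questions for all down-closed constraints, up to a constant factor in the infeasibility ratio. Our algorithms use the constraint only through an algorithm $\mathrm{Mon}$ for monotone functions, apart from knowing which singletons are feasible. Table 1 lists the results.

| Objective | Output | Approximation ratio | Theorem |
|---|---|---|---|
| General | infeasibility ratio $250\beta/\alpha$ | $1/2$ | 4.1 |
| General, given an unconstrained $\gamma$-approximation | infeasibility ratio $O(\beta/(\alpha\varepsilon^2))$ | $(1-\varepsilon)\gamma$ | 4.2 |
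| General | union of $O(\alpha^{-1}\log\varepsilon^{-1})$ feasible sets | $1/2-\varepsilon$ | 5.1 |
| Symmetric | union of $k$ feasible sets | $\frac12(1-(1-\alpha)^k)-\delta$ | 3.1 |
| Symmetric | union of $k$ feasible sets | $\frac12(1-(1-\alpha)^k)+\delta$ is hard | 5.2 |

*Table 1. In the first two rows, $\mathrm{Mon}$ is an $(\alpha,\beta)$-bicriteria algorithm with $\beta\ge1$. In the others, it is an $\alpha$-approximation with feasible output. The hardness is a query lower bound for a particular class of constraints, and $\delta>0$ is an arbitrary constant.*

**The ratio 1/2.** Our main result is Theorem 4.1. It gives the ratio $1/2$ with no error term, and its infeasibility ratio depends only on the quality of $\mathrm{Mon}$. An algorithm for general functions also handles monotone ones, so the theorem has a converse. For every class of down-closed constraints and every $\beta\ge1$, the following are equivalent for randomized polynomial time algorithms.

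1. Monotone submodular functions admit an $(\Omega(1),O(\beta))$-bicriteria approximation.
2. Non-negative submodular functions admit a $(1/2,O(\beta))$-bicriteria approximation.

For example, the greedy algorithm is a $1/(p+1)$-approximation for monotone functions over a $p$-system, such as an intersection of $p$ matroids [3, 12]. This yields a $(1/2,O(p))$-bicriteria algorithm.

As another example, call a set of vertices of a directed graph feasible if some $s$–$t$ walk of bounded length visits all of them. For polynomially bounded integer lengths, Chekuri and Pál [4] gave a quasi-polynomial time $\Omega(1/\log n)$-approximation for monotone functions. We get a $(1/2,O(\log n))$-bicriteria algorithm in quasi-polynomial time.

**Reduction to unconstrained maximization.** Theorem 4.2 uses $\mathrm{Mon}$ to find a set $B$ of bounded infeasibility that contains a subset of nearly optimal value. What remains is an unconstrained problem on $B$. For a knapsack constraint, a reduction of this kind underlies [6]; see [18] for related work on pruning the ground set.

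If $f$ is the cut function of an undirected graph, the remaining problem is Max-Cut with $\mathcal N\setminus B$ merged into one vertex. The algorithm of [15] then gives a $(0.878-\varepsilon,\,O(\beta/(\alpha\varepsilon^2)))$-bicriteria approximation.

**Unions of feasible sets.** A union of $k$ feasible sets has infeasibility ratio at most $k$, but the converse fails. This distinction matters. Theorem 5.2 gives constraints under which no constant number of feasible sets suffices for the ratio $1/2$, although monotone functions are easy to approximate. Thus, the convex hull definition of [9] is essential for Theorem 4.1.

**Techniques.** Like [9], we finish by running the Double Greedy algorithm of [2] between two sets $A\subseteq B$. We also follow [9] in using the term $f(A)/4$ of its guarantee to pay for the part of $\mathrm{OPT}$ outside $B$. Two further ingredients are needed.

First, we need a set to which no feasible set of unused elements adds much value. Marginal values can be negative, so $\mathrm{Mon}$ cannot be applied to them directly. We give a variant of Double Greedy that accepts or discards whole sets, and that credits a discarded set with the damage it could have done. The total credit is a non-negative submodular function, for which we build a monotone surrogate. The surrogate combines the sampling bounds of [1, 7] with the classical operation of minimizing over supersets (see [14]).

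Second, forcing $A$ into the solution may damage $\mathrm{OPT}$. In [9], this damage is made small by constructing $O(1/\varepsilon)$ disjoint candidates for $A$. We allow constant damage, and pay for it with the term $f(B)/4$ of the Double Greedy guarantee. This works if every element lies in $A$ at most half as often as it lies outside $B$. We arrange this with a discounted average and a random threshold, in the spirit of smoothed fictitious play [13].

We have not optimized the constant $250$, and we do not determine the best possible constant. Our reduction for general functions is randomized even if $\mathrm{Mon}$ is deterministic.

## 2 Preliminaries

We write $S+u$ for $S\cup\{u\}$, $S-u$ for $S\setminus\{u\}$, and $f(T\mid S)$ for $f(S\cup T)-f(S)$. For a vector $h$, we write $h(S)=\sum_{u\in S}h_u$.

### 2.1 Down-Closed Constraints

From now on, $\mathcal I$ is down-closed and contains every singleton. Other elements belong to no feasible set and can be deleted. For a vector $x\ge0$, let
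$$\|x\|=\min\{\lambda\ge0 : x\in\lambda\mathcal P\},$$
and let $\|S\|=\|\mathbf 1_S\|$. Since $\mathcal P$ is convex and down-closed, $\|\cdot\|$ is monotone, subadditive and positively homogeneous.

The algorithm $\mathrm{Mon}$ receives a value oracle for a monotone submodular function $g\colon2^{\mathcal N}\to\mathbb R_{\ge0}$ with $g(\varnothing)=0$. It returns a set $\mathrm{Mon}(g)$ such that
$$\|\mathrm{Mon}(g)\|\le\beta\qquad\text{and}\qquad\mathbb E[g(\mathrm{Mon}(g))]\ge\alpha\cdot g(O)\quad\text{for all }O\in\mathcal I .$$
Here $\alpha\in(0,1]$ is known and $\beta\ge1$. If its output is always feasible, we call $\mathrm{Mon}$ an *$\alpha$-approximation*.

### 2.2 Submodular Functions

For a set function $f$ and sets $X\subseteq Y$, define
$$m_f(X,Y)=\min\{f(T) : X\subseteq T\subseteq Y\}.$$
This quantity is non-decreasing in $X$ and non-increasing in $Y$. If $f$ is submodular, it can be computed in polynomial time by submodular minimization [16]. The next lemma is standard.

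**Lemma 2.1.** *If $f$ is submodular, $X\subseteq Y$ and $X'\subseteq Y'$, then*
$$m_f(X,Y)+m_f(X',Y')\ge m_f(X\cup X',Y\cup Y')+m_f(X\cap X',Y\cap Y').$$

*Proof.* Let $T$ and $T'$ attain the two minima on the left. Then $T\cup T'$ and $T\cap T'$ are candidates for the two minima on the right. Apply submodularity to $T$ and $T'$. ∎

We also need a linear upper bound on the damage that added elements can do to a set.

**Lemma 2.2.** *Let $f$ be non-negative and submodular, and let $O\subseteq\mathcal N$. There is a vector $h\ge0$ such that $h(\mathcal N)\le f(O)$ and $f(O\cup S)\ge f(O)-h(S)$ for every $S\subseteq\mathcal N$.*

*Proof.* The function $\chi(S)=m_f(O,O\cup S)$ is non-negative and non-increasing, and it is submodular by Lemma 2.1. Order the elements as $u_1,\dots,u_n$, and let $N_i=\{u_1,\dots,u_i\}$. Set $h_{u_i}=\chi(N_{i-1})-\chi(N_i)\ge0$. Then $h(\mathcal N)=f(O)-\chi(\mathcal N)\le f(O)$. Moreover, by the submodularity of $\chi$,
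$$f(O\cup S)\ge\chi(S)=f(O)+\sum_{u_i\in S}\chi(\{u_i\}\mid S\cap N_{i-1})\ge f(O)-h(S).\qquad∎$$

This implies the familiar sampling bounds of [1, 7].

**Corollary 2.3.** *Let $f$ be non-negative and submodular. If a random set $R$ contains each element with probability at most $p$, not necessarily independently, then for every fixed set $O$,*
$$\mathbb E[f(O\cup R)]\ge(1-p)f(O)\qquad\text{and}\qquad\mathbb E[f(O\setminus R)]\ge(1-p)f(O).$$

*Proof.* For the first bound, take expectations in Lemma 2.2. For the second, apply the first bound to the non-negative submodular function $S\mapsto f(O\setminus S)$ and the empty set. ∎

Finally, we use the following form of the Double Greedy guarantee. It is obtained by summing the per-step inequality of [2] and keeping both boundary terms.

**Theorem 2.4 (Buchbinder et al. [2]).** *Given a non-negative submodular function $f$ and sets $A\subseteq B$, a randomized polynomial time algorithm finds a set $S$ with $A\subseteq S\subseteq B$ such that, for every $T$ with $A\subseteq T\subseteq B$,*
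$$\mathbb E[f(S)]\ge\tfrac12f(T)+\tfrac14f(A)+\tfrac14f(B).$$

## 3 Warmup

We first show, in the simpler case of symmetric functions, how a monotone algorithm can be applied to a non-monotone objective. Section 5 proves that the resulting bound is tight.

**Theorem 3.1.** *Let $\mathrm{Mon}$ be an $\alpha$-approximation for a down-closed constraint, and let $f$ be non-negative, symmetric and submodular. For every integer $k\ge1$ and $\delta\in(0,1)$, one can find a union of $k$ feasible sets of expected value at least*
$$\tfrac{1-\delta}{2}\big(1-(1-\alpha)^k\big)\cdot f(\mathrm{OPT}).$$
*The algorithm makes $k$ calls to $\mathrm{Mon}$, on functions computable in polynomial time, and takes $\mathrm{poly}(n,k,1/\delta)$ additional time.*

Let $M$ be the largest value of a set with at most one element. Then $M\le f(\mathrm{OPT})$, and every set has value at most $nM$. We may assume that $M>0$.

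Starting from $R=\varnothing$, add or remove a single element as long as this increases $f(R)$ by more than $\delta M/n$. This process stops within $n^2/\delta$ steps. For the final set $R$, define
$$g(S)=\tfrac12\big[m_f(S\cap R,\;R)+m_f(S\setminus R,\;\mathcal N\setminus R)\big].$$
By Lemma 2.1, $g$ is non-negative, monotone and submodular. By its definition,
$$g(S)\le\max\{f(S\cap R),f(S\setminus R)\}.\tag{1}$$

**Lemma 3.2.** $g(\mathrm{OPT})\ge\frac{1-\delta}2f(\mathrm{OPT})$.

*Proof.* The stopping rule gives $f(\{u\}\mid R-u)\ge-\delta M/n$ for every $u\in R$. By submodularity, adding an element of $R$ to a subset of $R$ therefore loses at most $\delta M/n$.

The same holds inside $\mathcal N\setminus R$. Indeed, for $u\notin R$, symmetry gives
$$f(\{u\}\mid(\mathcal N\setminus R)-u)=f(R)-f(R+u)\ge-\delta M/n.$$
Hence,
$$2g(\mathrm{OPT})\ge f(\mathrm{OPT}\cap R)+f(\mathrm{OPT}\setminus R)-\delta M\ge(1-\delta)f(\mathrm{OPT}),$$
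where the last inequality uses submodularity and non-negativity. ∎

*Proof of Theorem 3.1.* Let $S_0=\varnothing$, and let $S_i=S_{i-1}\cup\mathrm{Mon}(g(\cdot\mid S_{i-1}))$. Given $S_{i-1}$, the expected increase of $g$ in step $i$ is at least $\alpha\,[g(\mathrm{OPT})-g(S_{i-1})]$. By induction, $\mathbb E[g(S_k)]\ge(1-(1-\alpha)^k)\,g(\mathrm{OPT})$.

Return the better of $S_k\cap R$ and $S_k\setminus R$. Both are unions of $k$ feasible sets, since $\mathcal I$ is down-closed. The bound on the value follows from (1) and Lemma 3.2. ∎

## 4 General Submodular Functions

This section proves our two main theorems. In both, $\mathcal I$ is an arbitrary down-closed constraint, and $\mathrm{Mon}$ is an $(\alpha,\beta)$-bicriteria algorithm for monotone functions as in Section 2.1.

**Theorem 4.1.** *There is a randomized $(1/2,\,250\beta/\alpha)$-bicriteria approximation algorithm for maximizing a non-negative submodular function subject to $\mathcal I$. It makes $O(n^3/\alpha)$ calls to $\mathrm{Mon}$, on functions computable in polynomial time, and takes $\mathrm{poly}(n,1/\alpha)$ additional time.*

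**Theorem 4.2.** *For every non-negative submodular function $f$ and $\varepsilon\in(0,1)$, one can find a random set $B$ such that*
$$\|B\|=O\Big(\frac{\beta}{\alpha\varepsilon^2}\Big)\qquad\text{and}\qquad\mathbb E\Big[\max_{S\subseteq B}f(S)\Big]\ge(1-\varepsilon)f(\mathrm{OPT}).$$
*The number of calls to $\mathrm{Mon}$, the time to evaluate the functions passed to it, and the additional time are all $\mathrm{poly}(n,1/\alpha,1/\varepsilon)$. Consequently, a $\gamma$-approximation for maximizing $f$ over the subsets of a given set yields a $((1-\varepsilon)\gamma,\,O(\beta/(\alpha\varepsilon^2)))$-bicriteria approximation.*

Section 4.1 presents the sub-routine that calls $\mathrm{Mon}$. Section 4.2 uses it to construct a pair of sets $A\subseteq B$. Section 4.3 derives the two theorems.

### 4.1 A Double Greedy Sub-Routine on Sets

The goal of this section is the following proposition.

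**Proposition 4.3.** *Given a non-negative submodular function $\varphi$ and an integer $K\ge1$, Algorithm 1 makes $K$ calls to $\mathrm{Mon}$ and returns sets $X\subseteq W$. These sets obey $\|W\|\le K\beta$ and $\varphi(X)\ge\varphi(\varnothing)$. Moreover, for every $O\in\mathcal I$,*
$$\mathbb E[\varphi(O\setminus W\mid X)]\le\frac8{\alpha K}\big(2\,\mathbb E[\varphi(X)]-\varphi(\varnothing)\big).$$

The algorithm maintains sets $X\subseteq Y$. Elements of $X$ have been accepted, elements outside $Y$ have been discarded, and the rest are undecided. Accepting a set changes $\varphi(X)$. Discarding it raises $m_\varphi(X,Y)$, the lowest value that can still be reached. The algorithm looks for a set for which the sum of these two gains is large.

> **Algorithm 1:** Stabilize$(\varphi,K)$
>
> 1. Let $X\leftarrow\varnothing$ and $Y\leftarrow\mathcal N$.
> 2. For $i=1$ to $K$:
>    - (a) Let $U\leftarrow Y\setminus X$. For $S\subseteq U$, define
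>      $$a(S)=\varphi(S\mid X),\qquad b(S)=m_\varphi(X,Y\setminus S)-m_\varphi(X,Y),\qquad\psi(S)=a(S)+b(S).$$
>    - (b) Let $R$ contain each element of $U$ independently with probability $1/2$.
>    - (c) For $S\subseteq\mathcal N$, define $g(S)=m_\psi(S\cap R,\,R)$.
>    - (d) Let $S_i\leftarrow\mathrm{Mon}(g)\cap R$.
>    - (e) If $a(S_i)\ge b(S_i)$, let $X\leftarrow X\cup S_i$. Otherwise, let $Y\leftarrow Y\setminus S_i$.
> 3. Return $X$ and $W=S_1\cup\dots\cup S_K$.

We first check that the calls to $\mathrm{Mon}$ are legal.

**Observation 4.4.** *In every iteration, $b$ is non-negative, and $\psi$ is non-negative and submodular. The function $g$ is monotone and submodular, obeys $g(\varnothing)=0$, and can be evaluated in polynomial time given an oracle for $\varphi$.*

*Proof.* We have $b\ge0$ because $m_\varphi$ is non-increasing in its second argument. The function $a$ is submodular, and so is $b$ by Lemma 2.1. Thus, $\psi$ is submodular.

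To see that $\psi(S)\ge0$, let $T$ attain $m_\varphi(X,Y\setminus S)$. The sets $X\cup S$ and $T$ intersect exactly in $X$, and their union lies between $X$ and $Y$. Therefore,
$$\varphi(X\cup S)+\varphi(T)\ge\varphi(X)+\varphi(T\cup S)\ge\varphi(X)+m_\varphi(X,Y),$$
which is the desired inequality.

The function $g$ is monotone by definition, and submodular by Lemma 2.1. Since $\psi\ge0$ and $\psi(\varnothing)=0$, we have $g(\varnothing)=0$. Evaluating $g$ takes two nested submodular minimizations. ∎

The next lemma shows that an iteration makes progress whenever some feasible set of undecided elements has a large marginal value.

**Lemma 4.5.** *Fix the state at the beginning of iteration $i$. For every feasible set $Q\subseteq U$,*
$$\mathbb E[\psi(S_i)]\ge\tfrac\alpha4\,\varphi(Q\mid X).$$

*Proof.* Condition on $Q'=Q\cap R$. On the subsets of $U\setminus Q$, consider the function $Z\mapsto m_\psi(Q',Q'\cup Z)$. It is non-negative, it is submodular by Lemma 2.1, and its value at $\varnothing$ is $\psi(Q')$. Its value at $R\setminus Q$ is $g(Q)$.

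The set $R\setminus Q$ is independent of $Q'$, so the first bound of Corollary 2.3 gives $\mathbb E[g(Q)\mid Q']\ge\psi(Q')/2$. The second bound gives $\mathbb E[\psi(Q')]\ge\psi(Q)/2$. Since $b\ge0$, we get
$$\mathbb E[g(Q)]\ge\tfrac14\psi(Q)\ge\tfrac14\varphi(Q\mid X).$$
Finally, $\psi(S_i)\ge g(\mathrm{Mon}(g))$ by the definition of $g$. Given $R$, the expectation of the right side is at least $\alpha\,g(Q)$. ∎

*Proof of Proposition 4.3.* Clearly $X\subseteq W$. Each $S_i$ is contained in an output of $\mathrm{Mon}$, so $\|W\|\le K\beta$. A set is accepted only if $a(S_i)\ge b(S_i)\ge0$, so $\varphi(X)$ never decreases.

Let $X_i$ and $Y_i$ denote the sets after $i$ iterations, and define
$$\Pi_i=\varphi(X_i)+m_\varphi(X_i,Y_i),\qquad\Delta_i=\max\{\varphi(Q\mid X_i) : Q\in\mathcal I,\ Q\subseteq Y_i\setminus X_i\}.$$
As $i$ grows, $X_i$ grows and $Y_i\setminus X_i$ shrinks. Hence, $\Delta_i$ is non-increasing by submodularity.

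If $S_i$ is accepted, the first term of the potential $\Pi$ increases by $a(S_i)$, and the second does not decrease. If $S_i$ is discarded, the first term is unchanged, and the second increases by $b(S_i)$. In both cases,
$$\Pi_i-\Pi_{i-1}\ge\max\{a(S_i),b(S_i)\}\ge\psi(S_i)/2.$$
Lemma 4.5 now gives
$$\mathbb E[\Pi_i-\Pi_{i-1}]\ge\tfrac\alpha8\,\mathbb E[\Delta_{i-1}]\ge\tfrac\alpha8\,\mathbb E[\Delta_K].$$
Sum over $i$, and use $\Pi_0\ge\varphi(\varnothing)$ and $\Pi_K\le2\varphi(X_K)$. This yields
$$\tfrac{\alpha K}8\,\mathbb E[\Delta_K]\le2\,\mathbb E[\varphi(X_K)]-\varphi(\varnothing).$$
The set $O\setminus W$ is feasible and is contained in $\mathcal N\setminus W=Y_K\setminus X_K$. Thus, $\varphi(O\setminus W\mid X_K)\le\Delta_K$, which completes the proof. ∎

### 4.2 Constructing the Two Sets

Algorithm 2 runs the sub-routine many times, and keeps a discounted average $z$ of the sets $W$ that it returns. Elements with a large average are called *heavy*. They are placed in $B\setminus A$, where Double Greedy is free to take or leave them. The sub-routine is applied to a function that ignores heavy elements, averaged over the threshold that defines heaviness.

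> **Algorithm 2:** Sandwich$(f,K,\theta,\delta)$, where $\theta,\delta\in(0,1)$
>
> 1. Let $\eta\leftarrow\delta\theta/4$, $L\leftarrow\lceil8/\delta^2\rceil$ and $z^{(1)}\leftarrow\mathbf 0$.
> 2. For $t=1$ to $L$:
>    - (a) Define $H_t(\tau)=\{u\in\mathcal N : z^{(t)}_u\ge\tau\}$.
>    - (b) Define $\varphi_t(S)=\mathbb E_\tau[f(S\setminus H_t(\tau))]$, where $\tau$ is uniform in $[3\theta/4,\theta]$.
>    - (c) Let $(X_t,W_t)\leftarrow$ Stabilize$(\varphi_t,K)$.
>    - (d) Let $z^{(t+1)}\leftarrow(1-\eta)z^{(t)}+\eta\mathbf 1_{W_t}$.
> 3. Draw $t\in\{1,\dots,L\}$ and $\tau\in[3\theta/4,\theta]$ uniformly and independently.
> 4. Let $H\leftarrow H_t(\tau)$ and $W\leftarrow W_t$. Return $A=X_t\setminus H$ and $B=H\cup W$.

Each $\varphi_t$ is non-negative and submodular, and $\varphi_t(\varnothing)=f(\varnothing)$. It can be evaluated exactly, because $H_t(\tau)$ takes at most $n+1$ values as $\tau$ varies. Note also that $A\subseteq W\setminus H\subseteq B$.

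We prove three properties of the output. The first is that its infeasibility does not depend on the number $L$ of rounds.

**Observation 4.6.** *We have $\mathbf 1_B\le\mathbf 1_W+\frac4{3\theta}z^{(t)}$ and $\|B\|\le(1+\frac4{3\theta})K\beta$.*

*Proof.* Every $u\in H$ has $z^{(t)}_u\ge3\theta/4$, which gives the first inequality. The vector $z^{(t)}$ is a convex combination of $\mathbf 0,\mathbf 1_{W_1},\dots,\mathbf 1_{W_{t-1}}$. Hence, $\|z^{(t)}\|\le K\beta$, and the second inequality follows. ∎

The second property is that the part of a feasible set lying outside $B$ adds little to $A$.

**Lemma 4.7.** *We have $\mathbb E[f(A)]\ge f(\varnothing)$. Moreover, for every $O\in\mathcal I$,*
$$\mathbb E[f(O\setminus B\mid A)]\le\frac8{\alpha K}\big(2\,\mathbb E[f(A)]-f(\varnothing)\big).$$

*Proof.* Fix $t$ and the outcome of the loop. Since $A\cup(O\setminus B)=(X_t\cup(O\setminus W_t))\setminus H$, averaging over $\tau$ gives
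$$\mathbb E_\tau[f(A)]=\varphi_t(X_t)\qquad\text{and}\qquad\mathbb E_\tau[f(O\setminus B\mid A)]=\varphi_t(O\setminus W_t\mid X_t).$$
Now apply Proposition 4.3 to round $t$, conditioned on the earlier rounds. Then average over these rounds and over $t$. ∎

The third property bounds how often an element is used, relative to how often it is not heavy. It holds however the sets $W_t$ are chosen. The random threshold is needed here: with a fixed threshold, an element could be used in every round in which it is not heavy.

**Lemma 4.8.** *For every $u\in\mathcal N$,*
$$\Pr[u\in W\setminus H]\le\theta\cdot\Pr[u\notin H]+\delta.$$

*Proof.* We prove the inequality for every fixed outcome of the loop. Let $\sigma(x)=\Pr_\tau[x<\tau]$. This function takes values in $[0,1]$, is $(4/\theta)$-Lipschitz, and vanishes for $x\ge\theta$. Write $x_t=z^{(t)}_u\in[0,1]$, and let $w_t\in\{0,1\}$ indicate whether $u\in W_t$. Then
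$$\Pr[u\in W\setminus H]-\theta\Pr[u\notin H]=\frac1L\sum_{t=1}^L\sigma(x_t)(w_t-\theta).\tag{2}$$

Define $G(x)=\int_0^x\sigma(y)\,dy$, and note that $0\le G(x)\le\theta$ for $x\ge0$. We have $x_{t+1}-x_t=\eta(w_t-x_t)$, so the Lipschitz bound gives
$$G(x_{t+1})-G(x_t)\ge\eta\,\sigma(x_t)(w_t-x_t)-\frac{2\eta^2}\theta\ge\eta\,\sigma(x_t)(w_t-\theta)-\frac{2\eta^2}\theta .$$
The second inequality holds because $x_t<\theta$ whenever $\sigma(x_t)>0$.

When we sum over $t$, the left side telescopes to at most $\theta$. Dividing by $\eta L$ shows that (2) is at most
$$\frac\theta{\eta L}+\frac{2\eta}\theta=\frac4{\delta L}+\frac\delta2\le\delta.\qquad∎$$

### 4.3 Proofs of the Theorems

The next lemma combines the three properties. It loses a small fraction of $f(O)$, but gains a multiple of $f(\varnothing)$ that we later use to cancel the loss.

**Lemma 4.9.** *Run Algorithm 2 with $K=\lceil48/\alpha\rceil$ and $\theta=1/3$, and let $S$ be obtained by applying Theorem 2.4 to its output. Then $\|S\|\le5K\beta$, and for every $O\in\mathcal I$,*
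$$\mathbb E[f(S)]\ge\Big(\frac12-\frac{3\delta}4\Big)f(O)+\frac18f(\varnothing).$$

*Proof.* The bound on $\|S\|$ follows from Observation 4.6, since $S\subseteq B$.

Let $\Delta=f(O\setminus B\mid A)$ and $T=A\cup(O\cap B)$. Both $T$ and $B$ contain $A$ and are disjoint from $O\setminus B$. By submodularity,
$$f(T)\ge f(A\cup O)-\Delta\qquad\text{and}\qquad f(B)\ge f(B\cup O)-\Delta.\tag{3}$$
Substituting these bounds into Theorem 2.4 gives
$$4\,\mathbb E[f(S)]\ge\mathbb E\big[2f(A\cup O)+f(B\cup O)\big]+\mathbb E\big[f(A)-3\Delta\big].\tag{4}$$
We bound the two expectations on the right separately.

For the first, let $h$ be the vector of Lemma 2.2 for the set $O$. It does not depend on the choices of the algorithm. Since $A\subseteq W\setminus H$,
$$f(A\cup O)\ge f(O)-h(W\setminus H).$$
Since $h(\mathcal N)\le f(O)$,
$$f(B\cup O)\ge f(O)-h(B)\ge h(\mathcal N\setminus B)=h(\mathcal N\setminus H)-h(W\setminus H).$$
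Therefore, by Lemma 4.8 with $\theta=1/3$,
$$\begin{aligned}\mathbb E\big[2f(A\cup O)+f(B\cup O)\big]&\ge2f(O)+\sum_{u\in\mathcal N}h_u\big(\Pr[u\notin H]-3\Pr[u\in W\setminus H]\big)\\&\ge2f(O)-3\delta\,h(\mathcal N)\ \ge\ (2-3\delta)f(O).\end{aligned}$$

For the second expectation, Lemma 4.7 and the inequality $8/(\alpha K)\le1/6$ give $3\,\mathbb E[\Delta]\le\mathbb E[f(A)]-f(\varnothing)/2$. Thus, $\mathbb E[f(A)-3\Delta]\ge f(\varnothing)/2$. Plugging both bounds into (4) proves the lemma. ∎

*Proof of Theorem 4.1.* For each $v\in\mathcal N$, the function $f_v(S)=f(S+v)$ is non-negative and submodular. Apply Lemma 4.9 to it with $\delta=1/(6n)$, and call the result $S_v$. Return the best set among $\varnothing$ and the $n$ sets $S_v+v$.

The number of calls to $\mathrm{Mon}$ is $nLK=O(n^3/\alpha)$. Since $K\le49/\alpha$ and $\beta\ge1$, the infeasibility ratio is at most $5K\beta+1\le250\beta/\alpha$.

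If $\mathrm{OPT}=\varnothing$, the guarantee on the value is immediate. Otherwise, submodularity and non-negativity imply that some $v\in\mathrm{OPT}$ has $f(\{v\})\ge f(\mathrm{OPT})/n$. For this element, $f_v(\mathrm{OPT})=f(\mathrm{OPT})$ and $f_v(\varnothing)=f(\{v\})$. Hence,
$$\mathbb E[f(S_v+v)]\ge\Big(\frac12-\frac1{8n}\Big)f(\mathrm{OPT})+\frac18f(\{v\})\ge\frac12f(\mathrm{OPT}).\qquad∎$$

*Proof of Theorem 4.2.* Run Algorithm 2 with $K=\lceil32/(\alpha\varepsilon)\rceil$ and $\theta=\delta=\varepsilon/4$. Observation 4.6 gives the bound on $\|B\|$.

Let $V=\max_{S\subseteq B}f(S)$ and $\Delta=f(\mathrm{OPT}\setminus B\mid A)$. As in (3), we have $V\ge f(A\cup\mathrm{OPT})-\Delta$. By Lemma 4.8, every element belongs to $A$ with probability at most $\varepsilon/2$. Corollary 2.3 therefore gives
$$\mathbb E[f(A\cup\mathrm{OPT})]\ge(1-\varepsilon/2)f(\mathrm{OPT}).$$
By Lemma 4.7, $\mathbb E[\Delta]\le\frac\varepsilon2\mathbb E[f(A)]\le\frac\varepsilon2\mathbb E[V]$. Combining these inequalities,
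$$\mathbb E[V]\ge\frac{1-\varepsilon/2}{1+\varepsilon/2}\,f(\mathrm{OPT})\ge(1-\varepsilon)f(\mathrm{OPT}).\qquad∎$$

## 5 Unions of Feasible Sets

In some applications, the output must be split into a few feasible sets, such as a few walks. Section 5.1 gives an algorithm for this stricter requirement, and Section 5.2 gives a lower bound.

### 5.1 Algorithm

**Theorem 5.1.** *Let $\mathrm{Mon}$ be an $\alpha$-approximation for a down-closed constraint, let $f$ be non-negative and submodular, and let $\varepsilon\in(0,1/2)$. After one run of the algorithm of Theorem 4.1, one can find in polynomial additional time a union of*
$$k=\Big\lceil\frac{250}\alpha\ln\frac1{2\varepsilon}\Big\rceil$$
*feasible sets whose expected value is at least $(1/2-\varepsilon)f(\mathrm{OPT})$.*

*Proof.* Let $S$ be the output of Theorem 4.1. If $S=\varnothing$, return it. Otherwise, note that each set $W_t$ is now a disjoint union of $K$ known feasible sets. Observation 4.6, together with the added singleton $\{v\}$, therefore gives explicit feasible sets $F_j$ and weights $\lambda_j\ge0$ such that
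$$\mathbf 1_S\le\sum_j\lambda_j\mathbf 1_{F_j}\qquad\text{and}\qquad\Lambda=\sum_j\lambda_j\le5K+1\le\frac{250}\alpha .$$
Draw $k$ of these sets independently, choosing $F_j$ with probability $\lambda_j/\Lambda$. Return the part of $S$ that they cover. This is a union of $k$ feasible sets.

Each element of $S$ is missed with probability at most $(1-1/\Lambda)^k\le2\varepsilon$. By Corollary 2.3, the expected value of the output given $S$ is at least $(1-2\varepsilon)f(S)$. Taking the expectation over $S$ completes the proof. ∎

### 5.2 Inapproximability

In this section, algorithms access the constraint through a membership oracle.

**Theorem 5.2.** *For every rational $\alpha\in(0,1)$, integer $k\ge1$ and constant $\delta\in(0,1/2]$, there is a class of down-closed constraints with the following two properties.*

1. *Monotone submodular maximization over this class has a deterministic polynomial time $\alpha$-approximation.*
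2. *Suppose a randomized algorithm always outputs a union of $k$ feasible sets, and has approximation ratio $\frac12(1-(1-\alpha)^k)+\delta$ for non-negative symmetric submodular functions over this class. Then it makes $2^{\Omega(n)}$ value and membership queries in the worst case.*

This matches Theorem 3.1. It also shows that, in the worst case, the ratio $1/2-\varepsilon$ requires
$$k\ge\frac{\ln(1/(2\varepsilon))}{\ln(1/(1-\alpha))}$$
sets. Thus, Theorem 5.1 is optimal up to a constant factor when $\alpha\le1/2$.

The proof places copies of the hard function of Feige, Mirrokni and Vondrák [7] on a standard integrality gap instance for set cover. Let $\rho=\frac12(1-(1-\alpha)^k)$ and $\xi=\delta/(8k+8)$.

**The constraint.** Choose an integer $d\ge k$ such that $\alpha d$ is an integer, and such that a uniformly random subset of $\{1,\dots,d\}$ of size $\alpha d$ avoids any fixed $k$ indices with probability at least $(1-\alpha)^k-\delta/2$. Every large enough $d$ with $\alpha d$ integral has this property.

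For each subset $J\subseteq\{1,\dots,d\}$ of size $\alpha d$, the ground set contains a block $\mathcal N_J$ made of $r$ disjoint pairs of elements. The number $q=\binom d{\alpha d}$ of blocks is a constant, and $n=2rq$. For $j=1,\dots,d$, let $D_j$ be the union of the blocks $\mathcal N_J$ with $j\in J$.

Let $O$ contain one element from each pair. A set belongs to $\mathcal I_O$ if at least one of the following holds:

- it is contained in some $D_j$;
- it has at most $\xi r$ elements;
- it is contained in $O$.

Our class consists of the constraints $\mathcal I_O$ for all choices of $r$ and $O$.

**Observation 5.3.** *Returning the best of $D_1,\dots,D_d$ is an $\alpha$-approximation for every non-negative monotone submodular function $g$.*

*Proof.* For a uniformly random $j$, each element is missing from $D_j$ with probability $1-\alpha$. By Corollary 2.3, $\mathbb E[g(D_j)]\ge\alpha\,g(\mathcal N)$. By monotonicity, $g(\mathcal N)$ is at least the optimal value. ∎

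**The objective.** For a set $S$, let $x_J=|S\cap\mathcal N_J\cap O|/r$ and $y_J=|(S\cap\mathcal N_J)\setminus O|/r$. Define
$$f_O(S)=\frac1q\sum_J\Gamma(x_J,y_J),\qquad\Gamma(x,y)=\frac{(x+y)(2-x-y)}2+\frac{\max\{0,|x-y|-\xi\}^2}2 .$$

**Observation 5.4.** *The function $f_O$ is symmetric and submodular, takes values in $[0,1]$, and obeys $f_O(O)\ge1-\xi$.*

*Proof.* On $[0,1]^2$, both terms of $\Gamma$ lie in $[0,1/2]$, and both are invariant under $(x,y)\mapsto(1-x,1-y)$. Also, $\Gamma(1,0)=\frac12+\frac12(1-\xi)^2\ge1-\xi$.

The partial derivative of $\Gamma$ with respect to $x$ is $1-x-y+s(x-y)$, where $s(w)=\operatorname{sign}(w)\max\{0,|w|-\xi\}$. The function $s$ is non-decreasing and $1$-Lipschitz, so this derivative is non-increasing in both $x$ and $y$. The same holds for the derivative with respect to $y$. Hence, the marginal values of $f_O$ are non-increasing. ∎

Call a set *balanced* if $|x_J-y_J|\le\xi$ for every $J$. The value of a balanced set depends only on the sizes of its intersections with the blocks.

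**Lemma 5.5.** *If a balanced set $S$ is a union of $k$ sets of $\mathcal I_O$, then $f_O(S)\le\rho+\delta/2-\xi$.*

*Proof.* Cover $S$ by the set $O$, at most $k$ of the sets $D_j$, and at most $k$ sets of size at most $\xi r$. By the choice of $d$, the chosen sets $D_j$ meet at most a $2\rho+\delta/2$ fraction of the blocks. Since $S$ is balanced, $\Gamma(x_J,y_J)\le1/2$ in each of these blocks.

In any other block, the elements of $S\setminus O$ are covered by the small sets, so $y_J\le k\xi$. Balance then gives $x_J\le(k+1)\xi$ and $\Gamma(x_J,y_J)\le x_J+y_J\le(2k+1)\xi$. Altogether,
$$f_O(S)\le\rho+\frac\delta4+(2k+1)\xi=\rho+\frac\delta2-\xi.\qquad∎$$

*Proof of Theorem 5.2.* The first part is Observation 5.3. For the second part, choose the element of $O$ in each pair uniformly and independently.

Call a set *revealing* if it is unbalanced, or if it is a subset of $O$ with more than $\xi r$ elements. For a fixed set, $r(x_J-y_J)$ is a sum of at most $r$ independent random signs. By Hoeffding's inequality, a fixed set is revealing with probability at most
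$$2q\,e^{-\xi^2r/2}+2^{-\xi r}=2^{-\Omega(n)}.$$

Define reference oracles by dropping the second term of $\Gamma$ and the third kind of feasible set. They do not depend on $O$, and they agree with the true oracles on every set that is not revealing.

Suppose the algorithm makes at most $\ell$ queries, and fix its random bits. Consider its first $\ell$ queries to the reference oracles, and its output if it stops within this number of queries. These are at most $\ell+1$ fixed sets. Unless $\ell=2^{\Omega(n)}$, with probability at least $1-\delta/4$ none of them is revealing.

In that event, the run on $(f_O,\mathcal I_O)$ coincides with the reference run. Its output is then a balanced union of $k$ feasible sets, and Lemma 5.5 applies. Otherwise, the output has value at most $1$. Averaging over $O$ and the random bits, the expected value of the output is at most
$$\rho+\frac{3\delta}4-\xi .$$
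On the other hand, $O$ is feasible, so the assumed approximation ratio gives an expected value of at least $(\rho+\delta)(1-\xi)\ge\rho+\delta-\xi$. This is a contradiction. ∎

## References

[1] N. Buchbinder, M. Feldman, J. Naor and R. Schwartz. Submodular maximization with cardinality constraints. *SODA*, 2014.

[2] N. Buchbinder, M. Feldman, J. Naor and R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. *SIAM Journal on Computing*, 44(5), 2015.

[3] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6), 2011.

[4] C. Chekuri and M. Pál. A recursive greedy algorithm for walks in directed graphs. *FOCS*, 2005.

[5] W. Chen, Y. Chen and V. G. Crawford. Bicriteria algorithms for submodular cover with partition and fairness constraints. arXiv:2601.11755, 2026.

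[6] V. G. Crawford. Scalable bicriteria algorithms for non-monotone submodular cover. *AISTATS*, 2023.

[7] U. Feige, V. S. Mirrokni and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40(4), 2011.

[8] M. Feldman, C. Harshaw and A. Karbasi. Greed is good: Near-optimal submodular maximization via greedy optimization. *COLT*, 2017.

[9] M. Feldman and A. Kuhnle. Bicriteria submodular maximization. arXiv:2507.10248, 2025.

[10] M. Feldman and A. Kuhnle. Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387, 2026.

[11] M. Feldman and J. Ward. Submodular maximization over a matroid $k$-intersection: Multiplicative improvement over greedy. arXiv:2602.08473, 2026.

[12] M. L. Fisher, G. L. Nemhauser and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study*, 8, 1978.

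[13] D. Fudenberg and D. K. Levine. Consistency and cautious fictitious play. *Journal of Economic Dynamics and Control*, 19, 1995.

[14] S. Fujishige. *Submodular Functions and Optimization*. Second edition, Elsevier, 2005.

[15] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42(6), 1995.

[16] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[17] A. Gupta, A. Roth, G. Schoenebeck and K. Talwar. Constrained non-monotone submodular maximization: Offline and secretary algorithms. *WINE*, 2010.

[18] A. Kuhnle. Submodular ground-set pruning: Monotone tightness and a non-monotone separation. arXiv:2605.04428, 2026.

[19] Z. Liu and Z. Zhang. Linear-query deterministic approximation for non-monotone submodular maximization under a knapsack constraint. arXiv:2609.25679, 2026.
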